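# The Computational Price of Weakening Faithfulness in Semi-Markovian Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Three weakenings of Faithfulness for semi-Markovian causal models are known to agree with it whenever it holds: V-adjacency-faithfulness, V-adjacency-minimality and NoI-minimality. Experiments suggest that they differ in solving time. We ask whether the difference lies in the assumptions themselves. The input is the complete table of conditional independence facts over $n$ variables. Under the Exponential Time Hypothesis we show (1) that for distributions with a sparse Markov model, the three assumptions cost $2^{O(n)}$, $2^{\Theta(n\log n)}$ and $2^{\Theta(n^2)}$ time respectively, and (2) that without sparsity all three cost $2^{\Theta(n^2)}$. For the first two assumptions, (2) holds even for Gaussian distributions, although both cost only $2^{O(n)}$ in the absence of latent variables.

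## 1 Introduction

Constraint-based causal discovery looks for a graph that accounts for the conditional independencies in a distribution (Spirtes et al., 2000). The Markov assumption requires the independencies entailed by the graph to hold, and the Faithfulness assumption forbids all others. Because Faithfulness can fail, or appear to fail in finite samples, several weaker assumptions have been proposed (Ramsey et al., 2006; Raskutti and Uhler, 2018; Zhalama et al., 2017).

Zhalama et al. (2019) extended three of them to semi-Markovian causal models, which allow latent confounding. They proved that each is *conservative*: if the distribution is Markov and faithful to some model, the weaker assumption selects the same models as Faithfulness. They also observed that the choice of assumption affects running time in the Answer Set Programming (ASP) framework of Hyttinen et al. (2014), with V-adjacency-faithfulness giving a particularly large gain. This could be a feature of one encoding and one solver. Or it could be that one conservative weakening is harder than another for every algorithm.

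Existing complexity results do not decide the matter. Learning a minimal Bayesian network is NP-hard even with an independence oracle (Chickering et al., 2004). Under Faithfulness, polynomially many tests suffice for bounded-degree models with latent variables (Claassen et al., 2013), and the number of tests needed remains an active topic (Franquesa Monés et al., 2026). An ASP solver, however, is handed the results of *all* tests, so its input is already exponential in the number $n$ of variables. NP-hardness and lower bounds on the number of tests are both compatible with a running time polynomial in that input. On the algorithmic side, exact learning with latent variables has been cast as search over partial orders (Bernstein et al., 2020), as search over ancestral graphs (Rantanen et al., 2021), and as integer programming (Kook and Mogensen, 2026). These search spaces have size $2^{\Theta(n^2)}$, and we know of no earlier result that excludes a $2^{O(n)}$ algorithm for any of the three assumptions.

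In this paper we prove matching upper and lower bounds. On sparse instances the three assumptions have three different complexities, and only V-adjacency-faithfulness is polynomial in the input. On unrestricted instances, exhaustive search is optimal for all three up to a constant factor in the exponent.

Section 2 fixes terminology, and Section 3 reviews the case without latent variables. Section 4 explains what changes with latent variables and states the main theorem. Section 5 draws consequences for ASP-based discovery, and Section 6 concludes. The lower bounds are proved in the appendices.

## 2 Preliminaries

A *semi-Markovian causal model* (SMCM) over a set $V$ of $n$ variables is a graph with directed and bi-directed edges and no directed cycle. Every vertex counts as its own ancestor and descendant. An interior vertex of a path is a *collider* if both of its edges on the path have an arrowhead at it.

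**Definition 1 (m-separation).** A path is *connecting* given $Z$ if none of its non-colliders is in $Z$ and each of its colliders has a descendant in $Z$. A set $Z\subseteq V\setminus\{x,y\}$ is a *separator* of $x$ and $y$ if no path between them is connecting given $Z$.

**Definition 2 (virtual adjacency).** Vertices $x,y$ are *virtually adjacent* if they are joined by an *inducing path*, that is, a path whose interior vertices are all colliders and ancestors of $x$ or $y$. Equivalently, they have no separator.

A *statement* is a triple $(x,y\mid Z)$ with $\{x,y\}$ an unordered pair and $Z\subseteq V\setminus\{x,y\}$. There are $N=\binom n2 2^{n-2}$ statements. A graph $G$ *entails* $(x,y\mid Z)$ if $Z$ separates $x$ and $y$. As in the ASP framework, we count independencies by counting such statements, and write $I(G)$ for the number entailed by $G$.

The *table* of a distribution $P$ records which statements are independencies. A pair is *forced* if it is dependent given every set. The graph $G$ is *Markov* to $P$ if every statement it entails is an independency. By the semigraphoid axioms, this is equivalent to the usual formulation for sets of variables. We write $m=m(P)$ for the least number of virtual adjacencies in an SMCM that is Markov to $P$.

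The *Exponential Time Hypothesis* (ETH) says that for some $\delta>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$ (Impagliazzo et al., 2001). We say that a problem *requires time* $2^{\Omega(f(n))}$ if, for some $\delta>0$, it has no $O(2^{\delta f(n)})$ algorithm.

## 3 The cost of weaker assumptions without latent variables

Each assumption of Zhalama et al. (2019) defines a search problem whose input is a table.

**VadjF (V-adjacency-faithfulness).** Find a Markov SMCM in which every virtually adjacent pair is forced, or report that there is none.

**VadjM (V-adjacency-minimality).** Find a Markov SMCM with the fewest virtual adjacencies.

**NoI (Number-of-Independencies-minimality).** Find a Markov SMCM $G$ with $I(G)$ as large as possible.

Suppose first that the search is restricted to directed acyclic graphs (DAGs), where virtual adjacency is ordinary adjacency. A DAG is Markov exactly when, in a topological order, each variable is independent of its other predecessors given its parents. A sparsest Markov DAG can therefore be found by dynamic programming over subsets, in the manner of Silander and Myllymäki (2006). For each subset, one tries every last vertex and every parent set for it. This solves VadjM in time $2^{O(n)}$. It also solves VadjF, by checking whether the optimum has only forced edges.

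If $P$ is strictly positive, each order has a unique minimal Markov DAG, which is a subgraph of every Markov DAG with that order. Trying all orders then solves NoI in time $2^{O(n\log n)}$. The same fact shows that VadjF has at most $n!$ solutions among DAGs.

## 4 The cost of weaker assumptions for semi-Markovian causal models

For SMCMs, enumeration gives three upper bounds. It suffices to search over maximal ancestral graphs (MAGs), which have exactly one edge for each virtual adjacency (Appendix A). Each candidate can be checked against the table in time $2^{O(n)}$.

A Markov MAG has an edge on every forced pair, so there are at most $m$ forced pairs. It solves VadjF exactly when it has no other edges, which leaves at most $3^m$ candidates. For VadjM, we try MAGs in increasing order of size and stop after $n^{O(m)}$ candidates. For NoI, we try all of the at most $4^{\binom n2}$ MAGs.

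One might hope to do better by searching over orders, as for DAGs. To see the obstacle, split the variables into sets $U$ and $W$, and join each $u\in U$ to each $w\in W$ by either $u\to w$ or $u\leftrightarrow w$. All $2^{|U||W|}$ choices give MAGs with the same adjacencies and a common causal order. Under Faithfulness, the table reveals whether $u$ is a collider between $w$ and $w'$. Without Faithfulness, it may reveal only that at least one of $u,u'$ is such a collider. The table can thus pose a satisfiability problem with one Boolean variable for each edge.

Our main result is that the enumerations above are essentially the best possible. Part (a) has just been shown, and the rest is proved in Appendix C.

**Theorem.**

(a) VadjF can be solved in time $2^{O(n+m)}$, VadjM in time $2^{O(n+m\log n)}$, and NoI in time $2^{O(n^2)}$.

Under ETH, the following hold for exact tables of strictly positive distributions.

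(b) VadjM requires time $2^{\Omega(n\log n)}$, even if $m\le 2n$.

(c) NoI requires time $2^{\Omega(n^2)}$, even if $P$ is Markov and V-adjacency-faithful to a DAG whose skeleton is a star.

(d) VadjF and VadjM require time $2^{\Omega(n^2)}$, even if $P$ is Gaussian, its covariance matrix is supplied, and a Markov and V-adjacency-faithful SMCM is promised to exist.

For strictly positive distributions, the picture is as follows.

| | DAGs | SMCMs, $m\le 2n$ | SMCMs, any $m$ |
|---|---|---|---|
| VadjF | $2^{O(n)}$ | $2^{O(n)}$ | $2^{\Theta(n^2)}$ |
| VadjM | $2^{O(n)}$ | $2^{\Theta(n\log n)}$ | $2^{\Theta(n^2)}$ |
| NoI | $2^{O(n\log n)}$ | $2^{\Theta(n^2)}$ | $2^{\Theta(n^2)}$ |

The construction for (d) also shows, without ETH, that the bound of $n!$ solutions fails with latent variables.

**Corollary.** There are Gaussian distributions on $n$ variables, for arbitrarily large $n$, that are Markov and V-adjacency-faithful to $2^{\Omega(n^2)}$ SMCMs, no two of them Markov equivalent.

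## 5 Consequences for ASP-based causal discovery

Hyttinen et al. (2014) resolve conflicts with Faithfulness by minimizing the total weight of violated test results. With their "hard dependencies" weights, this optimization over SMCMs is the problem NoI. In terms of the input size $N$, the middle column of the table reads
$$N^{O(1)},\qquad N^{\Theta(\log\log N)},\qquad N^{\Theta(\log N)}.$$
Replacing this form of conflict resolution by V-adjacency-faithfulness therefore gives a superpolynomial worst-case saving on sparse instances. Under ETH, no change of encoding or solver can close the gap. The upper bounds also hold for tables containing test errors, while the lower bounds need no errors.

Part (d) applies equally to methods outside ASP. In particular, no method for finding the sparsest MAG that is Markov to a given Gaussian can spend only $2^{O(n)}$ time on each of the $n!$ orders. The $2^{\Theta(n^2)}$ size of the search space of Bernstein et al. (2020) matches the worst-case cost of that task.

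These are worst-case results, and they do not predict solver times on small random instances. Our upper bound for VadjF treats the assumption as a hard constraint, whereas the experiments of Zhalama et al. (2019) also allow weighted violations of it. In (c), the star need not itself be NoI-minimal. The cost arises because a dense model may entail more independencies than a sparse one.

## 6 Conclusion

Assumptions with the same inferential power under Faithfulness can have different computational costs when Faithfulness fails. For sparse semi-Markovian models, the three conservative weakenings form a strict hierarchy under ETH, with V-adjacency-faithfulness the cheapest. For dense models its advantage disappears.

The distributions used for (b) and (c) are discrete, with state spaces that grow with $n$. We have not shown that these two bounds hold for Gaussian distributions. Whether sparse Gaussian instances of VadjM can be solved in time $2^{O(n)}$ is a natural next question.

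## Appendices

Appendix A collects facts about MAGs. Appendix B prepares the formulas and distributions used in the reductions. Appendix C proves parts (b), (c) and (d) as Theorems 1, 2 and 3.

## A Maximal ancestral graphs

A *MAG* is an SMCM in which each pair has at most one edge, no edge has an arrowhead at an ancestor of its other endpoint, and every nonadjacent pair has a separator.

**Proposition 1** (Richardson and Spirtes, 2002; Zhalama et al., 2019, Appendix B). Every SMCM entails the same statements as some MAG whose adjacencies are the virtual adjacencies of the SMCM.

Conditioning leads to *general MAGs*, which may also contain undirected edges. These edges have no arrowheads. In a general MAG, every nonadjacent pair still has a separator.

**Proposition 2** (Richardson and Spirtes, 2002, Theorem 4.18 and Corollary 4.19). Let $O$ and $S$ be disjoint sets of vertices of a MAG $M$. There is a general MAG on $O$ that entails a statement $(x,y\mid Z)$ over $O$ exactly when $M$ entails $(x,y\mid Z\cup S)$.

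The next two facts follow directly from the definitions, and we use them throughout.

**Proposition 3.** Let $M$ be a MAG or general MAG.

(i) If $M$ is Markov to $P$, every forced pair is adjacent.

(ii) If $z$ is adjacent to $x$ and $y$, and $Z$ separates $x$ and $y$, then $z\in Z$ exactly when $z$ is a non-collider on the path $x,z,y$.

## B Formulas and distributions

Throughout, $\varphi$ is a CNF formula with $\nu$ variables, in which each clause has three distinct variables and each variable occurs in at most four clauses. By the sparsification lemma (Impagliazzo et al., 2001) and the linear-size reduction of Tovey (1984), deciding satisfiability of such formulas requires time $2^{\Omega(\nu)}$ under ETH. We assume that $\nu$ is large.

Each variable shares a clause with at most eight others. We greedily give the variables nine *colors*, so that the variables of each clause have different colors. An *occurrence* is a pair $(\xi,C)$ consisting of a clause $C$ and one of its variables $\xi$.

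**Proposition 4.** For some $q=O(\sqrt\nu)$, one can compute in polynomial time maps $\alpha$ on variables and $\beta$ on clauses, with values in $\{1,\dots,q\}$, such that distinct occurrences $(\xi,C)$ have distinct *addresses* $(\alpha(\xi),\beta(C))$.

*Proof.* Let $r=\lceil\sqrt\nu\rceil$ and $q=12r$. Split the color classes into at most $r+9$ parts of size at most $r$, and let $\alpha$ name the part. Each part meets at most $4r$ clauses, so each clause shares a part with fewer than $12r$ others. Choose $\beta$ greedily so that clauses sharing a part get different values. Occurrences with the same address then lie in the same clause and have the same color, so they coincide. ∎

Packing $\nu$ bits into the edges of a graph on $O(\sqrt\nu)$ vertices is a known route to $2^{\Omega(n^2)}$ bounds; see Kowalik and Socała (2018).

We build discrete distributions as *products* of independent gadgets. Each observed variable is the tuple of its components in the gadgets that involve it. A statement is an independency of the product exactly when it is an independency of every gadget. We use two standard gadgets, both strictly positive.

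- $\mathrm{Par}(T)$, for $|T|\ge2$, gives the signs $(s_v)_{v\in T}\in\{\pm1\}^T$ probability $2^{-|T|}(1+\frac12\prod_v s_v)$. Its dependencies are the statements $(x,y\mid Z)$ with $x,y\in T$ and $T\setminus\{x,y\}\subseteq Z$.
- $\mathrm{Fork}(x,z,y)$ gives $z$ a uniform sign and gives $x,y$ copies of it, flipped independently with probability $1/4$. It forces the pairs $\{x,z\}$ and $\{y,z\}$. Its other dependencies are the statements $(x,y\mid Z)$ with $z\notin Z$.

The table of a product of polynomially many such gadgets can be written in time $2^{O(n)}$. The next observation is closely related to the parametrizing sets of Hu and Evans (2020).

**Proposition 5.** If a MAG is Markov to a product containing $\mathrm{Par}(T)$, then any distinct $x,y\in T$ are joined by a path whose interior vertices are colliders and ancestors of $T$.

*Proof.* Let $Z$ consist of all ancestors of $T$ except $x$ and $y$. The statement $(x,y\mid Z)$ is a dependency, so some path is connecting given $Z$. Every vertex of the path is an ancestor of an endpoint or of a collider, and hence of $T$. The interior vertices are therefore in $Z$, so they are colliders. ∎

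## C Lower bounds

### C.1 V-adjacency-minimality on sparse instances

We let each edge encode about $\log\nu$ truth values. Grouping variables in this way follows Lokshtanov et al. (2018).

Let $\ell=\lfloor\frac13\log_2\nu\rfloor$. Split the color classes into $k=\Theta(\nu/\log\nu)$ *groups* of at most $\ell$ variables, and let $t(i)$ be the color of group $i$. For each color $t$, take a copy $Y_t$ of $\{0,1\}^\ell$. An element of $Y_{t(i)}$ can be read as an assignment to group $i$, ignoring surplus bits. Let $Y=\bigcup_tY_t$, and fix a perfect matching of $Y$.

The observed variables are the elements of $Y$, a hub $h$, and two variables $r_i,x_i$ for each group. Let $F$ be the graph whose edges are the pairs $\{h,r_i\}$, the pairs $\{r_i,x_i\}$, and all pairs in $Y$ outside the matching. Every subset of $Y$ with at least three elements is connected in $F$.

Let $P$ be the product of $\mathrm{Par}(T)$ over the following sets $T$:

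1. the edges of $F$;
2. the three-element subsets of $Y$, and the sets $\{h,r_i,x_i\}$;
3. the sets $T_i=\{x_i\}\cup Y_{t(i)}$;
4. for each clause $C$, the set $T_C=\{h\}\cup\{r_i,x_i:i\in J_C\}\cup B_C$.

Here $J_C$ is the set of the three groups that meet $C$. The set $B_C$ contains, for each $i\in J_C$, those elements of $Y_{t(i)}$ that satisfy $C$ when assigned to group $i$.

**Lemma 1.** We have $m(P)\le2n$. Moreover, $m(P)\le|F|+k$ if and only if $\varphi$ is satisfiable, where $|F|$ is the number of edges of $F$.

*Proof.* Consider a graph with only bi-directed edges in which every listed set induces a connected subgraph. It is Markov to $P$, and its virtual adjacencies are its edges. One such graph consists of $F$, one edge from each $x_i$ to $Y_{t(i)}$, and all edges from $h$ to $Y$. Since $|Y|^2=o(k)$, it has $3k+o(k)\le2n$ edges. If $\varphi$ is satisfiable, another consists of $F$ and the $k$ edges joining each $x_i$ to the code of its group in a satisfying assignment.

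Conversely, let $M$ be a Markov MAG with at most $|F|+k$ edges. It contains the edges of $F$, and we call its other edges *extra*. We begin with two observations.

First, Proposition 5 applied to $T_i$ gives a path $\pi_i$ from $x_i$ to a vertex of $Y_{t(i)}$. *Its second vertex $z_i$ is an ancestor of $Y_{t(i)}$.* This is clear if $z_i$ is the endpoint. Otherwise the edge from $x_i$ has an arrowhead at $z_i$, so $z_i$ is an ancestor of $T_i$ but not of $x_i$.

Second, write $R_j=\{r_j,x_j\}$. Call a union $K$ of such sets a *trap* if no extra edge joins $K$ to $h$, and every extra edge leaving $K$ has an arrowhead at its end in $K$. *No directed path leaves a trap.* Indeed, if $R_j\subseteq K$, then $x_j$ and $h$ are nonadjacent, and by item 2 their separators omit $r_j$. So $r_j$ is a collider between them, and the edge between $h$ and $r_j$ also has an arrowhead in $K$.

Now form a multigraph $H$ with nodes $R_1,\dots,R_k$ and a root $Y\cup\{h\}$, whose edges are the extra edges. A component missing the root would be a trap. It would contain some $x_i$ and all neighbors of $x_i$, including $z_i$, contrary to the two observations. So $H$ is connected. Having $k+1$ nodes and at most $k$ edges, it is a tree. In particular, no extra edge lies inside $Y\cup\{h\}$.

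Fix $i$, and let $z$ be the vertex preceding the first vertex of $Y$ on $\pi_i$. Then $z\ne h$, and the next edge of $\pi_i$ is an extra edge to the root. Let $K$ be the branch of $H$ hanging from this edge. Suppose $z\ne x_i$. Then $z$ is a collider on $\pi_i$, so $K$ is a trap. Since $z$ is an ancestor of $T_i$, we get $x_i\in K$. Since $x_i\neq z$, all neighbors of $x_i$ lie in $K$, including $z_i$. This is again a contradiction.

Hence $z=x_i$, and so $z_i\in Y$. The $k$ edges between $x_i$ and $z_i$ are therefore all the extra edges.

It follows that each $r_j$ is a collider between its only two neighbors, so it has no children. Also, every edge in $Y$ is bi-directed. To see this, let $y,y'\in Y$ be adjacent and let $y''$ be matched to $y$. Then $y''$ is adjacent to $y'$ but not to $y$, and item 2 makes $y'$ a collider on $y,y',y''$. Consequently:

> ($*$) The only possible proper descendants of $y\in Y$ are $x_j$ and $r_j$, for those $j$ with $y=z_j\to x_j$.

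As $z_i$ is an ancestor of $Y_{t(i)}$, ($*$) gives $z_i\in Y_{t(i)}$. The vertices $z_i$ thus encode a truth assignment.

Let $C$ be a clause, and apply Proposition 5 to $T_C$ to get a path from $h$ to $B_C$. It begins $h,r_j,x_j,z_j$ for some $j$. The childless vertex $r_j$ is an ancestor of $T_C$, so $j\in J_C$. Suppose $z_j\notin B_C$. Then $z_j$ is a collider on the path and a proper ancestor of a vertex of $T_C$. By ($*$), $z_j=z_{j'}\to x_{j'}$ for some $j'\in J_C$. The groups in $J_C$ have different colors, so $j'=j$. But the edge between $x_j$ and $z_j$ has an arrowhead at $z_j$, a contradiction. Thus $z_j\in B_C$, and the assignment satisfies $C$. ∎

**Theorem 1.** Under ETH, VadjM requires time $2^{\Omega(n\log n)}$ on tables with $m\le2n$.

*Proof.* Here $n\log n=\Theta(\nu)$, and the table can be written in time $2^{O(n)}=2^{o(\nu)}$. By Lemma 1, counting the virtual adjacencies of a solution decides $\varphi$. ∎

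### C.2 NoI-minimality on a star

We first build a dense hard instance, and then hide it in a star.

Take $q,\alpha,\beta$ from Proposition 4. Let
$$W=\{w_0,\dots,w_q\},\qquad U=\{u_1,\dots,u_q\}\cup\{u^*_w:w\in W\}.$$
Let $Q$ be the product of the following gadgets on $O=U\cup W$:

1. $\mathrm{Par}\{u,w\}$ for all $u\in U$ and $w\in W$;
2. $\mathrm{Par}\{u,u',w\}$ and $\mathrm{Par}\{w,w',w''\}$ for all distinct $u,u'\in U$ and distinct $w,w',w''\in W$;
3. $\mathrm{Par}\big(\{w_0,w_{\beta(C)}\}\cup\{u_{\alpha(\xi)}:\xi\text{ occurs in }C\}\big)$ for each clause $C$;
4. $\mathrm{Fork}(w_{\beta(C)},u_{\alpha(\xi)},w_{\beta(C')})$ whenever $\xi$ occurs positively in $C$ and negatively in $C'$.

Put $\tau=\binom{|U|}2 2^{|U|-2}+\binom{|W|}2$.

**Lemma 2.** If $\varphi$ is satisfiable, some SMCM $G$ is Markov to $Q$ with $I(G)=\tau$. Otherwise, every general MAG $M$ that is Markov to $Q$ has $I(M)\le\tau-1$.

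*Proof.* Let $M$ be a general MAG that is Markov to $Q$. By item 1, every $u$ is adjacent to every $w$. By item 2, every separator is a subset of $U$. So a pair in $U$ has at most $2^{|U|-2}$ separators, and by Proposition 3(ii) a pair in $W$ has at most one. Thus $I(M)\le\tau$, with equality only if every pair in $W$ has a separator.

Suppose equality holds. Call an occurrence $(\xi,C)$ *selected* if the edge between $u_{\alpha(\xi)}$ and $w_{\beta(C)}$ has an arrowhead at $u_{\alpha(\xi)}$. By item 3, the separator of $w_0$ and $w_{\beta(C)}$ omits some $u_{\alpha(\xi)}$ with $\xi$ in $C$. This vertex is a collider between them, so each clause has a selected occurrence. By item 4 and Proposition 3(ii), two occurrences of a variable with opposite signs are never both selected. Making the selected literals true satisfies $\varphi$.

Conversely, given a satisfying assignment, let $G$ have the bi-directed edges

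- $u_j\leftrightarrow w_0$ for $1\le j\le q$,
- $u_{\alpha(\xi)}\leftrightarrow w_{\beta(C)}$ for each occurrence $(\xi,C)$ whose literal is true, and
- $u^*_w\leftrightarrow w'$ for all $w'\ne w$.

Put $u\to w$ on every other pair in $U\times W$.

Vertices of $W$ have no children, so any subset of $U$ blocks every path with an interior vertex in $W$. A set containing $w''\in W$ connects every pair in $U$ through $w''$. It also connects every other pair $w,w'\in W$ through $w\leftrightarrow u^*_{w''}\leftrightarrow w'$, since $u^*_{w''}\to w''$. Hence the separators of $u,u'$ are the subsets of $U\setminus\{u,u'\}$, and the only separator of $w,w'$ is the union of their parent sets. So $I(G)=\tau$.

None of these statements is a dependency of item 1 or 2. For item 3, the vertex $u_{\alpha(\xi)}$ of a true literal is a parent of neither $w_0$ nor $w_{\beta(C)}$, so it is outside their separator. For item 4, one of the two literals is false. As addresses are distinct, $u_{\alpha(\xi)}$ is a parent of the corresponding vertex of $W$, and so lies in the separator. Thus $G$ is Markov to $Q$. ∎

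**Theorem 2.** Under ETH, NoI requires time $2^{\Omega(n^2)}$, even for distributions that are Markov and V-adjacency-faithful to a DAG whose skeleton is a star.

*Proof.* Add to $O$ a variable $c$ and a set $D$ of $t=2|O|$ variables, so that $n=O(\sqrt\nu)$.

We encrypt $Q$ with a one-time pad held by $c$. Draw sign vectors $(X_v)_{v\in O}$ from $Q$, and independent uniform sign vectors $K_v$ of the same lengths. Give $v$ the coordinatewise product $X_vK_v$, and give $c$ the tuple $(K_v)_{v\in O}$. Let $P$ be the product of this gadget with $\mathrm{Fork}(d,c,v)$ for all $d\in D$ and $v\notin\{c,d\}$. Then $P$ is strictly positive, and its table is as follows.

- Every pair containing $c$ is forced.
- For $d\in D$ and $v\ne c$, the statement $(d,v\mid Z)$ is an independency exactly when $c\in Z$.
- For $x,y\in O$, the statement $(x,y\mid Z)$ is an independency exactly when $c\notin Z$ or $(x,y\mid Z\cap O)$ is an independency of $Q$.

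The star with edges $v\to c$ for $v\in O$ and $c\to d$ for $d\in D$ is therefore Markov and V-adjacency-faithful to $P$.

Let $p$ be the number of pairs of the second kind, and put $\theta=p\,2^{n-3}+2^t\tau$. We claim that some Markov SMCM entails at least $\theta$ statements if and only if $\varphi$ is satisfiable.

If $\varphi$ is satisfiable, take $G$ from Lemma 2 and add $c\to v$ for every $v\ne c$. All separators now contain $c$. A set $Z$ containing $c$ separates every pair of the second kind, and it separates $x,y\in O$ exactly when $Z\cap O$ does so in $G$. This graph is Markov to $P$ and entails $\theta$ statements.

Suppose $\varphi$ is unsatisfiable, and let $M$ be a Markov MAG. Pairs of the second kind contribute at most $p\,2^{n-3}$ to $I(M)$. Next consider entailed statements $(x,y\mid Z)$ with $x,y\in O$ and $c\in Z$. For each value of $Z\cap D$, Proposition 2 identifies them with the statements of a general MAG on $O$, which is Markov to $Q$. By Lemma 2, they number at most $2^t(\tau-1)$ in total.

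It remains to count separators $Z$ of pairs $x,y\in O$ with $c\notin Z$. If one exists, $c$ is a collider on $x,c,y$. We show that $Z\cap D$ is then determined by $x$ and $y$. If $d\in D$ is adjacent to both, Proposition 3(ii) determines whether $d\in Z$. Otherwise, say $d$ is not adjacent to $x$. Their separators contain $c$, so $c$ is a non-collider on $x,c,d$, which gives $c\to d$. Then $d$ is a descendant of the collider, so $d\notin Z$. These statements therefore number at most $\binom{|O|}2 2^{|O|-2}<2^t$.

Summing the three bounds gives $I(M)<\theta$, which proves the claim. Writing the table and evaluating $I$ on a solution take time $2^{O(n)}$. Since $n^2=O(\nu)$, the theorem follows. ∎

### C.3 Gaussian distributions

Scalar Gaussian variables cannot carry a separate component for each gadget, so we pass through an arithmetic problem. A *masking instance* consists of a nonnegative integer matrix $A=(a_{wu})$ with row set $W$ and column set $U$, a set $\mathcal E$ of pairs of rows, and an integer $\gamma_{ww'}$ for each pair in $\mathcal E$. A *solution* is a matrix $s\in\{0,1\}^{W\times U}$ such that
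$$\sum_{u\in U}a_{wu}a_{w'u}\,s_{wu}s_{w'u}=\gamma_{ww'}\qquad\text{for all }\{w,w'\}\in\mathcal E.\tag{1}$$

**Lemma 3.** From a masking instance one can compute, in polynomial time, a rational positive definite matrix $\Sigma$ on $U\cup W$ such that $P=\mathcal N(0,\Sigma)$ has the following properties.

(i) If some Markov SMCM has no pair of $\mathcal E$ virtually adjacent, the instance has a solution.

(ii) If the instance has a solution, some Markov and V-adjacency-faithful SMCM has no pair of $\mathcal E$ virtually adjacent.

*Proof.* Extend $\gamma$ to a symmetric matrix $\Gamma$ with zero diagonal, and with entry $-1$ on each pair outside $\mathcal E$. Put
$$\Sigma_{UU}=\mathrm{Id},\qquad\Sigma_{WU}=\varepsilon A,\qquad\Sigma_{WW}=\mathrm{Id}+\varepsilon^2(AA^\top-\Gamma).$$
Expanding $\mathrm{Cov}(x,y\mid Z)=\Sigma_{xy}-\Sigma_{xZ}\Sigma_{ZZ}^{-1}\Sigma_{Zy}$ at $\varepsilon=0$ gives
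$$\mathrm{Cov}(u,w\mid Z)=\varepsilon a_{wu}+O(\varepsilon^2),$$
$$\mathrm{Cov}(w,w'\mid Z)=\varepsilon^2\Big(\sum_{u\in U\setminus Z}a_{wu}a_{w'u}-\gamma_{ww'}\Big)+O(\varepsilon^3).$$
Multiplying a conditional covariance by $\det\Sigma_{ZZ}=1+O(\varepsilon)$ gives a minor of $\Sigma$, up to sign. Every minor is an integer polynomial in $\varepsilon$. Its coefficients are bounded in absolute value by $\Lambda=n!\,b^n$, where $b$ bounds the sum of the absolute coefficients of each entry.

Fix $\varepsilon=1/(\Lambda+2)$. Since $\Lambda\varepsilon/(1-\varepsilon)<1$, each minor that is not the zero polynomial has the sign of its lowest nonzero coefficient. Hence $\Sigma$ is positive definite, and $\{u,w\}$ is forced whenever $a_{wu}>0$. Moreover, if $(w,w'\mid Z)$ is an independency, then
$$\sum_{u\in U\setminus Z}a_{wu}a_{w'u}=\gamma_{ww'}.\tag{2}$$
In particular, every pair of rows outside $\mathcal E$ is forced.

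(i) Pass to the MAG of the given SMCM. Let $s_{wu}=1$ exactly when $u$ and $w$ are joined by an edge with an arrowhead at $u$. Take $\{w,w'\}\in\mathcal E$ and a separator $Z$. If $a_{wu}a_{w'u}>0$, then $u$ is adjacent to both $w$ and $w'$, so $u\notin Z$ exactly when $s_{wu}s_{w'u}=1$. Thus (2) is (1).

(ii) Given a solution $s$, define $G_s$ as follows. If $a_{wu}>0$, put $u\leftrightarrow w$ when $s_{wu}=1$ and $u\to w$ otherwise. Put $w\leftrightarrow w'$ on each pair outside $\mathcal E$. Define errors
$$\eta_u=u,\qquad \eta_w=w-\varepsilon\sum_ua_{wu}(1-s_{wu})\,u.$$
The $\eta_u$ are uncorrelated, and direct expansion gives
$$\mathrm{Cov}(\eta_u,\eta_w)=\varepsilon a_{wu}s_{wu},\qquad
\mathrm{Cov}(\eta_w,\eta_{w'})=\varepsilon^2\Big(\sum_ua_{wu}a_{w'u}s_{wu}s_{w'u}-\gamma_{ww'}\Big).$$
By (1), errors are correlated only across bi-directed edges. So $P$ arises from a linear Gaussian structural equation model with graph $G_s$, and such a model is Markov to its graph (Koster, 1999).

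An interior vertex of an inducing path in $G_s$ has a child, so it lies in $U$. As there are no edges within $U$, a path with such a vertex has the form $w\leftrightarrow u\leftrightarrow w'$, with $u$ a parent of $w$ or $w'$. This is impossible, because each pair has at most one edge. The virtual adjacencies of $G_s$ are thus its edges, all of which are forced. ∎

The difficulty in encoding $\varphi$ is that each equation (1) sums over all columns, while we want it to test only a few. We make the wanted terms dominate by using weights with quadratic exponents. This device comes from Strassen's (1987) degeneration of matrix multiplication. Slack columns then absorb the smaller terms, and routing in four stages keeps the number of slack columns small.

**Lemma 4.** From $\varphi$ one can compute, in polynomial time, a masking instance with $|U|+|W|=O(\sqrt\nu)$ that has a solution if and only if $\varphi$ is satisfiable.

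*Proof.* Let $\Delta=\lceil q^{1/4}\rceil$. Write the values of $\alpha$ and $\beta$ as strings of four digits from $\{0,\dots,\Delta-1\}$. Entries of $A$ not specified below are zero.

*Routing.* Take five *layers* $0,\dots,4$ of rows, each indexed by all four-digit strings. Take four *blocks* $1,\dots,4$ of columns. Block $i$ is indexed by four-tuples whose $i$th entry is in $\{0,\dots,2\Delta-2\}$ and whose other entries are digits. To an occurrence $o$ with address $(\alpha,\beta)$, assign in layer $i$ and block $i$ respectively
$$w_i(o)=(\beta_1,\dots,\beta_i,\alpha_{i+1},\dots,\alpha_4),$$
$$u_i(o)=(\alpha_1,\dots,\alpha_{i-1},\alpha_i+\beta_i,\beta_{i+1},\dots,\beta_4).$$
For $1\le i\le4$, the occurrence *owns* the cells
$$\mathrm{out}_i(o)=(w_{i-1}(o),u_i(o)),\qquad\mathrm{in}_i(o)=(w_i(o),u_i(o)).$$
Either cell determines the address, so no cell has two owners.

Consider the following system for 0/1 values on the owned cells.

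- (S1) $\mathrm{out}_1(o)+\mathrm{out}_1(o')=1$ for occurrences $o,o'$ of one variable with opposite signs.
- (S2) $\mathrm{in}_i(o)+\mathrm{out}_{i+1}(o)=1$ for $1\le i\le3$.
- (S3) $\mathrm{in}_4(o)+\mathrm{in}_4(o')+\mathrm{in}_4(o'')=1$ for the three occurrences of each clause.
- (S4) $\mathrm{out}_i(o)\cdot\mathrm{in}_i(o)=0$ for $1\le i\le4$.

Given a satisfying assignment, put 1 on the out-cells of false literals and the in-cells of true literals, except that $\mathrm{in}_4$ is 1 for just one true literal per clause. Put 0 elsewhere. This solves the system. Conversely, by (S4) and (S2), $\mathrm{in}_4(o)=1$ implies $\mathrm{out}_1(o)=0$. By (S1) and (S3), the literals with $\mathrm{in}_4(o)=1$ are then consistent and meet every clause. So the system is solvable exactly when $\varphi$ is satisfiable.

*Enforcing (S4).* Let $L=2\Delta^4$, which exceeds the size of a block. For $w$ in layer $i-1$ or $i$, and $u$ in block $i$, with $i$th entries $p$ and $z$ respectively, put
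$$a_{wu}=L^{4\Delta^2-(2p-z)^2}.$$
The exponent is positive. Call $w$ in layer $i-1$ and $w'$ in layer $i$ *partners* if they agree outside position $i$. If their $i$th entries are $p$ and $p'$, then for $u$ in block $i$,
$$a_{wu}a_{w'u}=\sigma L^{-2(p+p'-z)^2},\qquad\text{where }\sigma=L^{8\Delta^2-2(p-p')^2}.$$
Each column with $z=p+p'$ thus has weight $\sigma$, and the other columns of the block together have weight less than $\sigma$. Put each pair of partners in $\mathcal E$, with $\gamma_{ww'}=\sigma-1$.

Add slack columns $(i,p',j)$ for $1\le i\le4$, each digit $p'$, and each integer $0\le j\le8\Delta^2\log_2L$. This column has entry $2^j$ in every row of layer $i-1$, and entry 1 in the rows of layer $i$ whose $i$th entry is $p'$. The partners $w,w'$ are both nonzero only in block $i$ and in the columns $(i,p',\cdot)$.

Any solution of (1) satisfies (S4). Indeed, $w_{i-1}(o)$ and $w_i(o)$ are partners, and the column $u_i(o)$ alone has weight $\sigma>\gamma_{ww'}$ for them.

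Conversely, take values satisfying (S4), and set the unowned cells of the layers in the four blocks to 0. Consider partners $w,w'$ and a column $u$ of block $i$ with $z=p+p'$. If $o$ owns $(w,u)$, then $\alpha_i=p$ and $\beta_i=p'$, so $(w,u)=\mathrm{out}_i(o)$ and $(w',u)=\mathrm{in}_i(o)$. Such columns therefore contribute nothing to (1), and the whole block contributes at most $\sigma-1$. In the columns $(i,p',\cdot)$, set the cells of $w'$ to 1 and write the deficit in binary in the cells of $w$. No conflict arises, since $w$ has exactly one partner in layer $i$ for each $p'$. All partner equations now hold.

*Enforcing (S1)–(S3).* Each of these equations lies in a single row. For each row $w$ of a layer, number its equations $e=0,1,\dots$ and add a new row $w^\circ$. For each owned cell $(w,u)$, put
$$a_{w^\circ u}=\frac{L^{4\Delta^2}}{a_{wu}}\sum_{e\text{ containing }(w,u)}4^e,$$
which is an integer. Put $\{w,w^\circ\}$ in $\mathcal E$ with $\gamma_{ww^\circ}=L^{4\Delta^2}\sum_e4^e$. For this pair, (1) reads
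$$\sum_e4^e\sum_{(w,u)\text{ in }e}s_{wu}s_{w^\circ u}=\sum_e4^e.$$
Each inner sum is at most 3, so this holds exactly when each inner sum is 1.

Thus in any solution of (1), the values $s_{wu}s_{w^\circ u}$ satisfy (S1)–(S3). Being at most $s_{wu}$, they also satisfy (S4). Conversely, a solution of (S1)–(S4) extends to a solution of (1): fill in the unowned and slack cells as above, and set every cell of each $w^\circ$ to 1.

Finally, $|W|=10\Delta^4$ and $|U|\le8\Delta^4+O(\Delta^3\log\Delta)$, and both are $O(\sqrt\nu)$. All numbers have polynomially many bits. ∎

**Theorem 3.** Under ETH, VadjF and VadjM require time $2^{\Omega(n^2)}$ for Gaussian distributions, even if the covariance matrix is supplied and a Markov and V-adjacency-faithful SMCM is promised to exist.

*Proof.* Lemmas 4 and 3 turn $\varphi$ into a matrix $\Sigma$ with $n^2=O(\nu)$. Its table can be computed exactly in time $2^{O(n)}$. Run the supposed algorithm for its allotted time. Accept if it returns a Markov SMCM in which no pair of $\mathcal E$ is virtually adjacent, a condition that can be checked in time $2^{O(n)}$.

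If we accept, $\varphi$ is satisfiable by Lemmas 3(i) and 4. If $\varphi$ is satisfiable, Lemma 3(ii) shows that the promise holds and that no pair of $\mathcal E$ is forced. Every correct output for VadjF or VadjM then has exactly the forced pairs as its virtual adjacencies, so we accept. ∎

*Proof of the Corollary.* Let $\varphi$ consist of $\nu/3$ clauses on disjoint variables, and make every literal true. The choices in (S3) give $3^{\nu/3}=2^{\Omega(n^2)}$ solutions $s$, and each $G_s$ is Markov and V-adjacency-faithful to the same Gaussian. Any two of these solutions differ at some cell $(w,u)=\mathrm{in}_4(o)$. In both graphs, $u$ is adjacent to the nonadjacent vertices $w$ and $w^\circ$, and it is a collider between them exactly when $s_{wu}=1$. By Proposition 3(ii), the two graphs entail different statements. ∎

## References

D. I. Bernstein, B. Saeed, C. Squires and C. Uhler. Ordering-based causal structure learning in the presence of latent variables. *AISTATS*, 2020.

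D. M. Chickering, D. Heckerman and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research* 5, 2004.

T. Claassen, J. M. Mooij and T. Heskes. Learning sparse causal models is not NP-hard. *UAI*, 2013.

M. Franquesa Monés, J. Zhang and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

Z. Hu and R. J. Evans. Faster algorithms for Markov equivalence. *UAI*, 2020.

A. Hyttinen, F. Eberhardt and M. Järvisalo. Constraint-based causal discovery: conflict resolution with Answer Set Programming. *UAI*, 2014.

R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.

L. Kook and S. W. Mogensen. Exact graph learning via integer programming. arXiv:2601.20589, 2026.

J. T. A. Koster. On the validity of the Markov interpretation of path diagrams of Gaussian structural equations systems with correlated errors. *Scandinavian Journal of Statistics* 26, 1999.

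Ł. Kowalik and A. Socała. Tight lower bounds for list edge coloring. *SWAT*, 2018.

D. Lokshtanov, D. Marx and S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing* 47, 2018.

J. Ramsey, P. Spirtes and J. Zhang. Adjacency-faithfulness and conservative causal inference. *UAI*, 2006.

K. Rantanen, A. Hyttinen and M. Järvisalo. Maximal ancestral graph structure learning via exact search. *UAI*, 2021.

G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat* 7, 2018.

T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics* 30, 2002.

T. Silander and P. Myllymäki. A simple approach for finding the globally optimal Bayesian network structure. *UAI*, 2006.

P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*, 2nd edition. MIT Press, 2000.

V. Strassen. Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik* 375/376, 1987.

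C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8, 1984.

Zhalama, J. Zhang, F. Eberhardt and W. Mayer. SAT-based causal discovery under weaker assumptions. *UAI*, 2017.

Zhalama, J. Zhang, F. Eberhardt, W. Mayer and M. J. Li. ASP-based discovery of semi-Markovian causal models under weaker assumptions. *IJCAI*, 2019. arXiv:1906.02385.
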